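\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Necessary and sufficient bandwidth conditions for the general bootstrap of kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine when an exchangeably weighted bootstrap consistently estimates the law of the uniform error of a kernel density estimator on $\R^d$. Among bandwidths with $nh^d/\log n\to\infty$, it does so if and only if $nh^d/\log^3n\to\infty$, unless the weights have skewness $\pm1$. In that case, which includes Efron's bootstrap, the criterion is $nh^d/\log^2n\to\infty$, and the bootstrap remains valid where Gaussian approximation fails. We find the limiting coverage of bootstrap bands at and below both thresholds, and show that tuning the weights cannot remove the second one. An explicit recalibration restores validity nearly down to $nh^d=\log n$, and one bootstrap replicate then yields a band of any prescribed asymptotic level.
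\end{abstract}

\section{Introduction and Main Results}

Let $X_1,X_2,\ldots$ be independent random vectors in $\R^d$ with density $f$, let $K$ be a kernel, and let $h=h_n\to0$. The kernel density estimator and its weighted bootstrap version are
\[
f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad
f_n^*(x)=\frac1{h^d}\sum_{i=1}^n\mathscr W_{i;n}K\Big(\frac{x-X_i}h\Big),
\]
where the $\mathscr W_{i;n}$ are random weights. With $I=[0,1]^d$, put
\[
M_n=\sup_I|f_n-Ef_n|,\qquad M_n^*=\sup_I|f_n^*-f_n|.
\]
Write $P^*$ for probability given the sample. The bootstrap is \emph{consistent} if
\begin{equation}\label{cons}
\sup_x\big|P^*(M_n^*\le x)-P(M_n\le x)\big|\to0\quad\text{in probability}.
\end{equation}
Bootstrap confidence bands rest on this property. Our aim is to decide exactly when it holds.

For Efron's bootstrap \cite{Efron} over a fixed class of functions, necessary and sufficient conditions were found by Gin\'e and Zinn \cite{GZ}. Their theorem does not apply when $h\to0$. The law of $M_n$ and its bootstrap estimates have instead been studied mainly through Gaussian approximation; see \cite{BR,Hall,Rio,CCK}. For the weights of Mason and Newton \cite{MN}, Bouzebda and El-Dakkak \cite{BE}, following \cite{HKS}, state an approximation with the rate of Koml\'os, Major and Tusn\'ady \cite{KMT}. They transfer it to $f_n^*-f_n$ for $d=1$ and kernels of bounded variation. The resulting error, of order $\log n/(nh)$, has to be smaller than the fluctuations of $M_n$, which have order $\{nh\log(1/h)\}^{-1/2}$. This route to (\ref{cons}) therefore needs $nh/\log^3n\to\infty$.

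The high-dimensional central limit theory meets the same barrier. Applied to a fine grid, the bootstrap bounds of \cite{DZ,CCKK22} require $nh^d/\log^5n\to\infty$; see \cite{LM} for faster rates in $n$. The sharp Gaussian approximation of \cite{CCKK26} requires $nh^d/\log^3n\to\infty$. Deng and Zhang \cite{DZ} and Koike \cite{Koike} studied the advantage of matching third moments, but within the range where Gaussian approximation is also valid. The exponents $3$ and $2$ are familiar from the marginal calibration of many $t$-tests \cite{FHY,LS}, and higher-order corrections for maxima of finitely many statistics are developed in \cite{Pooled}. To our knowledge, neither a necessary and sufficient condition for (\ref{cons}) nor a proof of (\ref{cons}) below the $\log^3n$ barrier has been available.

\vskip7pt
\noindent We use the maximum norm on $\R^d$ and the notation
\[
m=nh^d,\qquad L=\log h^{-d},\qquad \ell=\log L,\qquad k_j=\int K^j,\qquad \kappa_j=k_j/k_2^{j/2}.
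\]
The following conditions are assumed throughout.
\begin{enumerate}
\item[(F)] $f$ is H\"older continuous, with some positive exponent, on a neighbourhood of $I$, and $\bar f:=\max_If>0$.
\item[(K1)] $K$ is a bounded Borel function supported in $[-R_0,R_0]^d$. For some $C,\gamma>0$, the function $\Omega_r(s)=\sup_{|v|<r}|K(s+v)-K(s)|$ satisfies $\int\Omega_r^2\le Cr^\gamma$ for $0<r\le1$.
\item[(K2)] $k_1=1$ and $k_3\ne0$.
\item[(A1)] The weights are exchangeable, independent of the sample, and sum to one.
\item[(A2)] Put $w_i=n\mathscr W_{i;n}-1$. There are $c_0>0$ and a law $\nu$ with mean $0$, variance $1$ and $\int e^{c_0|\xi|}\nu(d\xi)<\infty$, such that $n^{-1}\sum_ie^{c_0|w_i|}=O_P(1)$ and the quadratic Wasserstein distance between $\nu$ and the empirical law of $w_1,\ldots,w_n$ is $O_P(\log^{-2}n)$.
\item[(H1)] $h\to0$ and $m/L\to\infty$.
\end{enumerate}
Condition (H1) is the classical condition for uniform consistency of $f_n$. The kernel conditions hold for all the kernels of \cite{BE}, and for products of them. Conditions (A1) and (A2) hold for the weights $Z_i/(Z_1+\cdots+Z_n)$ of \cite{BE}, where the $Z_i$ are i.i.d., positive, with mean and variance one and an exponential moment; then $\nu$ is the law of $Z_1-1$. They also hold for Efron's weights ($\nu$ is centred Poisson), for half-sampling ($\nu$ is Rademacher), and for centred i.i.d. multipliers with law $\nu$. We write $\mu_j=\int\xi^j\nu(d\xi)$.

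\begin{theorem}\label{T1}
If $|\mu_3|\ne1$, the bootstrap is consistent if and only if $nh^d/\log^3n\to\infty$. If $|\mu_3|=1$, it is consistent if and only if $nh^d/\log^2n\to\infty$.
\end{theorem}

Behind this criterion is a description of both laws. For a law $\nu$ on $\R$ and $a>0$, define
\[
\phi(z)=e^z-1-z,\qquad \Lambda_\nu(\lambda)=\iint\phi(\lambda\xi K(s))\,ds\,\nu(d\xi),\qquad
\Lambda_\nu^*(y)=\sup_\lambda\{\lambda y-\Lambda_\nu(\lambda)\},
\]
\[
x_\nu(a)=\inf\Big\{x>0:\ e^{-ma\Lambda_\nu^*(x/a)}+e^{-ma\Lambda_\nu^*(-x/a)}\le h^d\Big\}.
\]
Let $\nu_0$ be the unit mass at $1$, and write $x_0=x_{\nu_0}$. Put
\[
s_n=\Big(\frac{k_2\bar f}{2mL}\Big)^{1/2},\qquad G(z)=\exp(-e^{-z}).
\]
For the limit law we strengthen (H1) slightly:
\begin{enumerate}
\item[(H2)] $m/(L\ell^k)\to\infty$ for every $k$.
\end{enumerate}
This holds, for instance, if $nh^d\ge(\log n)^{1+c}$ for some $c>0$.

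\begin{theorem}\label{T2}
{\rm(i)} $M_n=x_0(\bar f)+O_P(s_n\ell)$ and $M_n^*=x_\nu(\bar f)+O_P(s_n\ell)$.

\noindent{\rm(ii)} There are numbers $b_n=O(\ell)$, depending only on $K$, $f$ and $h$, such that under {\rm(H2)}
\begin{align*}
\sup_z\big|P\big(M_n\le x_0(\bar f)+s_n(b_n+z)\big)-G(z)\big|&\to0,\\
\sup_z\big|P^*\big(M_n^*\le x_\nu(\bar f)+s_n(b_n+z)\big)-G(z)\big|&\to0\quad\text{in probability}.
\end{align*}
Both parts remain true if $\nu$ depends on $n$, provided $\int e^{c_0|\xi|}\nu(d\xi)$ stays bounded.
\end{theorem}

Thus every weighted bootstrap reproduces $s_n$ and $b_n$, which carry the fine structure of $K$ and the shape of $f$. Its only error is the explicit shift $x_\nu(\bar f)-x_0(\bar f)$. The proofs are in Section \ref{proofs}.

\vskip7pt
\noindent{\bf Remark 1.} For fixed $h$, the translates of $K(\cdot/h)$ over $I$ form a Donsker class, by (K1) and bracketing. Letting the sample size grow much faster than $1/h$ therefore gives the limit law of Theorem \ref{T2} for the Gaussian process with the covariance of $f_n$, with $k_2\lambda^2/2$ in place of $\Lambda_\nu$. By the computation in the proof of Theorem \ref{T3}, with $\mu_3=\mu_4=0$, its supremum approximates $M_n$ in Kolmogorov distance only if $nh^d/\log^3n\to\infty$. Between the two thresholds, Efron's bootstrap is consistent although Gaussian approximation fails.

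\vskip7pt
\noindent{\bf Remark 2.} We apply Gaussian approximation only near a high peak, after an exponential change of measure. The change-of-measure identity is due to Siegmund and Yakir \cite{SY}, and the constant it produces has the form studied in \cite{DY}. Related tail approximations for Poisson fields appear in \cite{RS,Chan}. We also use the smooth maximum of \cite{Chat}, H\'ajek's rank coupling \cite{Hajek}, and Hoeffding's device of two conditionally independent copies \cite{Hoeff}. No result of \cite{BE} is used.

\section{An application to confidence bands}

Fix $0<\alpha<1$ and let $c_n^*$ be the $(1-\alpha)$-quantile of $M_n^*$ under $P^*$. The band $f_n\pm c_n^*$ covers $Ef_n$ on $I$ when $M_n\le c_n^*$. The results below also apply to coverage of $f$ whenever $\sup_I|Ef_n-f|=o(s_n)$. By (F), this is automatic if $m$ is at most a power of $\log n$.

\begin{theorem}\label{T3}
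Let $\Delta_n=\{x_\nu(\bar f)-x_0(\bar f)\}/s_n$. Then
\begin{equation}\label{cover}
P(M_n\le c_n^*)=(1-\alpha)^{\exp(-\Delta_n)}+o(1).
\end{equation}
Moreover, with $\Gamma_n=\frac{\sqrt2}{3}\kappa_3\{L^3/(m\bar f)\}^{1/2}$,
\begin{equation}\label{Delta}
\Delta_n\sim\log\frac{\cosh(\mu_3\Gamma_n)}{\cosh\Gamma_n}\quad\text{if }|\mu_3|\ne1,\qquad\quad
\Delta_n\sim\frac{(\mu_4-1)\kappa_4}{6\bar f}\,\frac{L^2}m\quad\text{if }|\mu_3|=1.
\end{equation}
\end{theorem}

Expanding $\int(\xi^2-\mu_3\xi-1)^2\nu(d\xi)\ge0$ gives Pearson's inequality
\begin{equation}\label{pearson}
\mu_4\ge1+\mu_3^2,
\end{equation}
so the second constant in (\ref{Delta}) is always positive.

\vskip7pt
\noindent{\bf Remark 3.} If $nh^d=o(\log^3n)$, the coverage tends to $0$ for Gaussian multipliers and half-sampling, and to $1$ for the Bayesian bootstrap \cite{Rubin}, which has $\mu_3=2$. Efron's bootstrap has $\mu_3=1$ and $\mu_4=4$. If $nh^d\sim c\log^2n$, its coverage tends to $(1-\alpha)^{\exp\{-\kappa_4/(2c\bar f)\}}$. Among laws with $|\mu_3|=1$, the smallest shift is one third of Efron's. It is attained by Mammen's two-point law \cite{Mammen}, that is, by the strictly positive weights with $P(Z_1=(3\mp\sqrt5)/2)=(5\pm\sqrt5)/10$.

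\vskip7pt
One might hope to cancel the shift by adapting the weights to $n$ and $h$, or by rescaling the critical value. This cannot be done.

\begin{theorem}\label{T4}
Let $\nu$ depend on $n$ as in Theorem \ref{T2}, and let $r_n>0$ be nonrandom. Suppose that $P(M_n\le r_nc_n^*)\to1-\alpha$ for three densities satisfying {\rm(F)} with distinct values of $\bar f$. Then $nh^d/\log^2n\to\infty$.
\end{theorem}

A nonlinear recalibration does succeed. Define
\[
\tau_n(x)=\sup\{x_0(a):\ a>0,\ x_\nu(a)\le x\},\qquad\sup\emptyset=0.
\]
This function is computed from $n$, $h$, $K$ and $\nu$ alone. It needs no pilot estimate of $f$.

\begin{theorem}\label{T5}
Assume {\rm(H2)}. Whatever the value of $\mu_3$, {\rm(\ref{cons})} holds with $\tau_n(M_n^*)$ in place of $M_n^*$, and $P(M_n\le\tau_n(c_n^*))\to1-\alpha$. Furthermore, for a single draw of the weights,
\begin{equation}\label{single}
P\Big(M_n\le\tau_n(M_n^*)\Big\{1+\frac1{2L}\log\frac{1-\alpha}\alpha\Big\}\Big)\to1-\alpha.
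\end{equation}
\end{theorem}

\noindent{\bf Remark 4.} Deheuvels and Derzko \cite{DD} and Deheuvels \cite{Deh} showed that one replicate estimates the size of $M_n$ to first order, which gives bands with coverage tending to one. Formula (\ref{single}) gives any prescribed level. Theorems \ref{T1}, \ref{T3} and \ref{T4} cover the whole range (H1). We do not claim Theorem \ref{T2}(ii) or Theorem \ref{T5} in the narrow range where (H2) fails, and we do not treat studentized bands.

\section{Proofs}\label{proofs}

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. All arguments apply along subsequences. Probability spaces are complete, so the suprema below are measurable. Put
\[
\theta=\sqrt{L/m},\qquad\varepsilon=\theta+L^{-1/2},\qquad\lambda_0=\min(1,\theta L),\qquad\delta=L^{-10/\gamma}.
\]
Then $\theta/\lambda_0\le\varepsilon\to0$ and $ms_n\asymp1/\theta$. Condition (H2) says that $\varepsilon\ell^C\to0$ for every $C$. We call a quantity \emph{negligible} if it is $O(L^{-k})$ for every $k$.

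Up to the end of Lemma \ref{L3}, we use only that $\nu$ has second moment $1$ and a bounded exponential moment. This includes $\nu_0$ and is preserved by the reflection $\xi\mapsto-\xi$. All estimates are uniform over such laws.

\vskip7pt
\noindent{\bf The rate function.} Let
\[
J(a,u)=\sup_\lambda\{\lambda u-ma\Lambda_\nu(\lambda)\},\qquad
\J(a,u)=-\log\big(e^{-J(a,u)}+e^{-J(a,-u)}\big).
\]
Both are nonincreasing in $a$ and nondecreasing in $u\ge0$. Near the origin, $\Lambda_\nu(\lambda)=\sum_{j\ge2}\mu_jk_j\lambda^j/j!$. Hence, for $a\asymp1$ and $|u|\asymp\sqrt{mL}$, the supremum is attained at
\[
\lambda(a,u)=\frac u{mak_2}(1+O(\theta)),\qquad|\lambda(a,u)|\asymp\theta.
\]
With $z=u/\sqrt{mak_2}$, inversion of the series gives
\begin{equation}\label{Jexp}
J(a,u)=\frac{z^2}2-\frac{\mu_3\kappa_3z^3}{6\sqrt{ma}}+\frac{(3\mu_3^2\kappa_3^2-\mu_4\kappa_4)z^4}{24ma}+O(L\theta^3).
\end{equation}
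Since $\partial_uJ=\lambda$ and $\partial_aJ=-m\Lambda_\nu(\lambda)$ at $\lambda=\lambda(a,u)$, in the same range
\begin{equation}\label{dJ}
\partial_u\J=\frac u{mak_2}(1+O(\theta)),\qquad\partial_a\J=-\frac{u^2}{2ma^2k_2}(1+O(\theta)).
\end{equation}
So $u_\nu(a):=mx_\nu(a)$ is the positive solution of $\J(a,u)=L$, and
\begin{equation}\label{unu}
u_\nu(a)=\sqrt{2mak_2L}\,(1+O(\varepsilon)),\qquad u_\nu'(a)=\frac{u_\nu(a)}{2a}(1+O(\theta)).
\end{equation}
Write $u_\nu=u_\nu(\bar f)$. By (\ref{dJ}), for $|y|\le\ell^2$ and $0\le y'\le\ell^2$,
\begin{equation}\label{lin}
\J\big(\bar f(1-y'/L),\,u_\nu+ms_ny\big)=L+y+y'+O\big(\varepsilon(|y|+y')\big).
\end{equation}

\vskip7pt
\noindent{\bf Oscillations.} Put $I_n=h^{-1}I$ and $K_t(s)=K(t-s)$, and let $\|\cdot\|$ be the supremum norm on $I_n$. We consider two kinds of point process $\Pi$ on $\R^d\times\R$, with points $(s,\xi)$: Poisson processes, and finite families $(X_i/h,y_i)$ with nonrandom marks $y_i$. Let $\pi$ be the mean measure and $\widetilde\Pi=\Pi-\pi$. Then
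\begin{equation}\label{mgf}
\log E\exp\widetilde\Pi(\zeta)\le\pi(\phi(\zeta)).
\end{equation}
This is an equality in the Poisson case, and follows from $\log x\le x-1$ in the other. Define
\[
S(t)=\widetilde\Pi(\xi K_t),\qquad D_t=t+[-\delta,\delta]^d,\qquad O_t=\sup_{t'\in D_t}|S(t')-S(t)|.
\]
Given $\lambda$, let $P_t$ be the law with density proportional to $e^{\lambda S(t)}$, and let $\pi_t$ be the mean measure of $\Pi$ under $P_t$.

\begin{lemma}\label{L1}
Suppose that $\int e^{c|\xi|}\pi(ds,d\xi)\le Cm\,ds$ within distance $R_0+1$ of $I_n$. There are $c_1,C_1>0$ such that, for $t\in I_n$, $0\le\lambda\le c_1\lambda_0$, $u\in\R$ and $z\ge0$,
\[
P\Big(\sup_{D_t}S>u,\ O_t\ge z\Big)\le C_1e^{-\lambda u-c_1\lambda_0z}\,Ee^{\lambda S(t)}.
\]
\end{lemma}

\noindent{\bf Proof.} Let $\|\cdot\|_{\psi_1}$ be the exponential Orlicz norm. If $\zeta$ is $\xi\zeta_0(s)$ or $|\xi|\zeta_0(s)$, with $\zeta_0$ supported in the stated region, then (\ref{mgf}) gives
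\[
\|\widetilde\Pi(\zeta)\|_{\psi_1}\le C(\sqrt m\,\|\zeta_0\|_2+\|\zeta_0\|_\infty).
\]
Divide $D_t$ into $2^{jd}$ cubes of half-side $\delta_j=2^{-j}\delta$, for $0\le j\le j_0$, where $j_0$ is the first index with $m\delta_{j_0}^{\gamma/2}\le1$. By (K1), the increment of $S$ between the centre of a cube of level $j$ and that of its parent has norm at most $C(\sqrt m\,\delta_j^{\gamma/2}+1)$. In a cube of level $j_0$ with centre $t''$,
\[
|S(t')-S(t'')|\le\widetilde\Pi(\zeta)+2\pi(\zeta),\qquad\zeta=|\xi|\,\Omega_{2\delta_{j_0}}(t''-s),
\]
and $\pi(\zeta)\le Cm\delta_{j_0}^{\gamma/2}\le C$ by Cauchy--Schwarz. Taking a maximum of $N$ variables costs a factor $C\log(1+N)$ in this norm \cite[Lemma 2.2.2]{VW}. Therefore
\[
\|O_t\|_{\psi_1}\le C\sum_{j\le j_0}(j+1)(\sqrt m\,\delta_j^{\gamma/2}+1)
\le C\big\{\sqrt m\,L^{-5}+1+\log_+^2(m/L^5)\big\}\le C/\lambda_0,
\]
because $1/\lambda_0=\max(1,\sqrt m\,L^{-3/2})$.

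Under $P_t$ the process is still Poisson, or still has independent points, and $|\log(d\pi_t/d\pi)|\le2\|K\|_\infty\lambda|\xi|$. For small $c_1$, the same bound thus holds under $P_t$ for the process centred by $\pi_t$. The change of centring alters $O_t$ by at most
\[
C\lambda m\int\Omega_{2\delta}\le C\lambda_0mL^{-5}\le C/\lambda_0.
\]
Decreasing $c_1$, we obtain $E_te^{2c_1\lambda_0O_t}\le C_1$. The indicator of the event in the lemma is at most $\exp\{\lambda(S(t)+O_t-u)+c_1\lambda_0(O_t-z)\}$, and the result follows. \hfill$\Box$

\vskip7pt
\noindent{\bf The Poisson model.} From now on $\Pi$ is Poisson with $\pi(ds,d\xi)=mf(hs)\,ds\,\nu(d\xi)$. Under $P_t$ it is Poisson with $\pi_t=e^{\lambda\xi K_t}\pi$. By (F), $f(hs)$ varies by $O(e^{-cL})$ over distances $O(e^{\sqrt L})$ near $I_n$.

Let $a\asymp1$, $u\asymp\sqrt{mL}$ and $\lambda=\lambda(a,u)$. If $f(ht)=a+O(e^{-cL})$, then
\begin{equation}\label{tilt}
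\log Ee^{\lambda S(t)}=\lambda u-J(a,u)+O(e^{-cL}),\qquad E_t\,\lambda(S(t)-u)=O(e^{-cL}).
\end{equation}
Since $\phi\ge0$, the first relation remains an upper bound when $f(ht)$ is smaller. Lemma \ref{L1}, applied to $S$ and $-S$, gives
\begin{equation}\label{crude}
P\Big(\sup_{D_t}|S|>u\Big)\le Ce^{-\J(a,u)}\qquad\text{if }f(ht)\le a+O(e^{-cL}).
\end{equation}

Let $g(z)=e^{-z}\mathbf 1\{z>0\}$, and let $\varphi$ be the standard normal density. Suppose that $U$ is a centred compound Poisson variable with variance $\sigma^2$, whose L\'evy measure has third absolute moment $O(\theta\sigma^2)$. By infinite divisibility and the Berry--Esseen theorem, its Kolmogorov distance from $N(0,\sigma^2)$ is $O(\theta/\sigma)$. As $g$ has integral $1$ and total variation $2$,
\begin{equation}\label{BE}
Eg(z+U)=\sigma^{-1}\varphi(z/\sigma)+O(\theta\sigma^{-1}+\sigma^{-2})\quad\text{uniformly in }z.
\end{equation}

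\begin{lemma}\label{L2}
$\|S\|=u_\nu+O_P(\ell/\theta)$.
\end{lemma}

\noindent{\bf Proof.} The set $I_n$ is covered by $e^LL^C$ cubes $D_t$, so (\ref{crude}) and (\ref{lin}) give the upper bound. By (F), there are at least $e^LL^{-C}$ points $t\in I_n$, more than $2R_0$ apart, with $a=f(ht)\ge\bar f(1-1/L)$. The corresponding variables $S(t)$ are independent. By (\ref{tilt}) and (\ref{BE}), with $\sigma^2\asymp L$,
\[
P(S(t)>u)=e^{-\lambda u}\,Ee^{\lambda S(t)}\,E_tg\big(\lambda(S(t)-u)\big)\ge cL^{-1/2}e^{-J(a,u)}.
\]
Adding the other tail gives $P(|S(t)|>u)\ge cL^{-1/2}e^{-\J(a,u)}$. For $u=u_\nu-C'ms_n\ell$ with $C'$ large, the sum of these probabilities tends to infinity by (\ref{lin}). \hfill$\Box$

\vskip7pt
The next lemma is the main estimate. Its point is that the factor $H_n$ does not depend on $\nu$.

\begin{lemma}\label{L3}
Assume {\rm(H2)}. There are numbers $H_n$, depending only on $K$ and $h$, with $\log H_n=O(\ell)$ and
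\[
P\Big(\sup_QS>u\Big)=(1+o(1))\,H_n\,{\rm vol}(Q)\,e^{-J(a,u)}.
\]
This holds uniformly for $u=u_\nu+O(\ell/\theta)$ and cubes $Q\subset I_n$ with side in $[\frac12e^{\sqrt L},2e^{\sqrt L}]$, such that the value $a$ of $f(h\,\cdot)$ at the centre of $Q$ is at least $\bar f(1-\ell^2/L)$.
\end{lemma}

\noindent{\bf Proof.} Write $J=J(a,u)$, $\lambda=\lambda(a,u)$ and $Q_\delta=Q\cap\delta\mathbb Z^d$. By (\ref{unu}),
\begin{equation}\label{lam}
mak_2\lambda^2=2L(1+O(\varepsilon)).
\end{equation}

\emph{Step 1: discretization and change of measure.} Take $z=1/(\theta\ell)$ in Lemma \ref{L1}, so that $\lambda_0z\ge\ell^2$. The event $\{\sup_QS>u,\ \max_{Q_\delta}S\le u-z\}$ then has probability at most a negligible multiple of ${\rm vol}(Q)e^{-J}$. Also $J(a,u-z)=J+o(1)$. It therefore suffices to prove the lemma for $\max_{Q_\delta}S$.

For $t\in Q_\delta$ put
\[
U=\lambda(S(t)-u),\qquad Y_v=\lambda(S(t+v)-S(t))\quad(v\in Q_\delta-t),\qquad
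\rho(Y)=\frac{\max_ve^{Y_v}}{\sum_ve^{Y_v}}.
\]
Inserting $1=\sum_te^{\lambda S(t)}/\sum_{t'}e^{\lambda S(t')}$ and using (\ref{tilt}), we get
\begin{equation}\label{SY}
P\Big(\max_{Q_\delta}S>u\Big)=(1+o(1))e^{-J}\sum_{t\in Q_\delta}\Xi_t,\qquad
\Xi_t=E_t\big[\rho(Y)\,g(U+\max Y)\big].
\end{equation}
The integrand lies in $[0,1]$. The points within distance $1$ of the boundary form a negligible fraction of $Q_\delta$. We shall show that $\Xi_t\sim\delta^dH_n$ uniformly over the other points. Since this is at least $L^{-C}$, negligible errors may be ignored.

\emph{Step 2: localization.} Put $\dot K_v=K_{t+v}-K_t$ and $\omega(v)^2=\|\dot K_v\|_2^2/k_2$. The function $\omega$ is continuous, vanishes only at $0$, and equals $\sqrt2$ for $|v|>2R_0$. Hence
\[
V=\{v\in\delta\mathbb Z^d:\ L\omega(v)^2\le\ell^2\}
\]
lies in $[-1,1]^d$ and has at most $L^C$ points. Equality in (\ref{mgf}), together with (\ref{tilt}), gives
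\[
\log E_te^{Y_v/2}=-\tfrac12\pi\Big(\big(e^{\lambda\xi K_{t+v}/2}-e^{\lambda\xi K_t/2}\big)^2\Big)+o(1)\le-cL\omega(v)^2+o(1).
\]
Consequently $\sum_{v\notin V}E_te^{Y_v/2}\le L^Ce^{-c\ell^2}+e^{C\sqrt L-cL}$, which is negligible. Outside an event of negligible probability, $\sum_{v\notin V}e^{Y_v}\le L^{-2}$. Since $Y_0=0$, restricting $Y$ to $V$ then leaves its maximum unchanged and multiplies $\rho(Y)$ by $1+o(1)$. From now on $Y=(Y_v)_{v\in V}$.

\emph{Step 3: smoothing the height of the peak.} Let $\eta=\ell^{-6}$. Under $P_t$, split $\Pi$ into independent Poisson processes with mean measures $(1-\eta)\pi_t$ and $\eta\pi_t$. Write $(U,Y)=(U',Y')+(U'',Y'')$, where $(U'',Y'')$ is the centred contribution of the second process. By (\ref{mgf}), $E_t\exp(\pm\ell^3Y_v'')\le C$. By (\ref{tilt}), $E_te^{Y_v}\le2$. So, outside an event of negligible probability,
\[
\max_v|Y_v''|\le1/\ell,\qquad0\le\max Y'\le\ell^2+1.
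\]
When these bounds hold, $\rho(Y)=(1+O(1/\ell))\rho(Y')$ and
\[
e^{-2/\ell}g(U+\max Y'-1/\ell)\le g(U+\max Y)\le e^{2/\ell}g(U+\max Y'+1/\ell).
\]
The outer expressions are bounded and do not involve $Y''$. We may thus drop the restriction on $Y''$ and integrate over $U''$ by (\ref{BE}). Its variance is $\sigma^2=2\eta L(1+O(\varepsilon))$. Since $\varphi$ is Lipschitz and $\theta+\ell^2/\sigma=o(\eta)$, we obtain, up to a negligible error,
\begin{equation}\label{Xi}
\Xi_t=\frac{1+o(1)}\sigma\,E_t\big[\rho(Y')\{\varphi(U'/\sigma)+O(\eta)\}\big].
\end{equation}

\emph{Step 4: Gaussian comparison with relative error.} Let $B=(B_v)_{v\in V}$ be Gaussian with
\[
EB_v=-L\omega(v)^2,\qquad{\rm Cov}(B_v,B_{v'})=2(1-\eta)Lk_2^{-1}\int\dot K_v\dot K_{v'}.
\]
Its law depends only on $K$ and $h$. Let $B_*\sim N(0,(1-\eta)/\eta)$ be independent of $B$.

The means and covariances of $(U'/\sigma,Y')$ and $(B_*,B)$ differ entrywise by at most $\varepsilon\ell^C$. Indeed, near $t$ we have $\int\xi^2\pi_t(ds,d\xi)=ma(1+O(\varepsilon))\,ds$. With (\ref{lam}) and Cauchy--Schwarz, this settles the covariances of $Y'$. The variance of $U'/\sigma$ is exactly $(1-\eta)/\eta$. Since $\int K_t\dot K_v=-k_2\omega(v)^2/2$,
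\[
|{\rm Cov}_t(U'/\sigma,Y_v')|\le C\sigma^{-1}L\{\omega(v)^2+\varepsilon\omega(v)\}\le\varepsilon\ell^C.
\]
Finally, (\ref{tilt}) gives $E_tU'=O(e^{-cL})$ and
\[
E_tY_v'=\log E_te^{Y_v}-\pi_t(\phi(\lambda\xi\dot K_v))=-L\omega(v)^2+O(\varepsilon\ell^2).
\]

The L\'evy measure $\mathcal N$ of $(U'/\sigma,Y')$ is the image of $(1-\eta)\pi_t$ under the map $(s,\xi)\mapsto z=\lambda\xi\,(K_t(s)/\sigma,(\dot K_v(s))_v)$. Here $|z|_\infty\le C\theta|\xi|$. By (H2), for every $C$ there is $C'$ with
\begin{equation}\label{third}
\max_i\int|z_i|^3\exp(\ell^C|z|_\infty)\,\mathcal N(dz)\le\theta\ell^{C'},
\end{equation}
where $i$ runs over $\{*\}\cup V$.

Let $\chi$ be either $1$ or $\varphi+\eta$. With $\beta=\ell^2$, define
\[
F(x)=\chi(x_*)\,\frac{\big(\sum_{v\in V}e^{\beta x_v}\big)^{1/\beta}}{\sum_{v\in V}e^{x_v}}.
\]
As $\log\#V=O(\ell)$, we have $F(x)=(1+o(1))\chi(x_*)\rho((x_v)_v)$ uniformly in $x$. Let $p(x)$ be the average of three probability vectors on $\{*\}\cup V$: the unit mass at $*$, and the two vectors on $V$ proportional to $e^{x_v}$ and to $e^{\beta x_v}$. The first three derivatives of $\log\chi$ are bounded by $\ell^C$. The directional derivatives of $\log\sum_ve^{x_v}$ in a direction $z$ are the cumulants of $z_v$ under the weights proportional to $e^{x_v}$, and similarly with $\beta$. It follows, using H\"older's inequality for the second bound, that
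\[
\sum_i|\partial_iF|+\sum_{i,j}|\partial_{ij}F|\le\ell^CF,\qquad
|\partial_z^3F|\le\ell^CF\sum_ip_i|z_i|^3.
\]
Moreover, a shift of $x$ by $z$ multiplies $Fp_i$ by at most $\exp(\ell^C|z|_\infty)$.

Take independent L\'evy processes $\mathsf Y$ and $\mathsf B$ whose values at time $1$ have the laws of $(U'/\sigma,Y')$ and $(B_*,B)$. Put $\Phi(r)=EF(\mathsf Y_r+\mathsf B_{1-r})$. Then $\Phi'(r)$ is the expectation of the difference of their generators applied to $F$. By Taylor's formula, this difference has three parts: the difference of the means paired with $\nabla F$, half the difference of the covariances paired with $\nabla^2F$, and the $\mathcal N$-integral of a third-order remainder. By the preceding bounds and (\ref{third}), each is at most $\varepsilon\ell^CF$ in absolute value, pointwise. Hence $|\Phi'|\le\varepsilon\ell^C\Phi$, so $\Phi(1)/\Phi(0)\to1$ and
\[
E_t[\rho(Y')\chi(U'/\sigma)]=(1+o(1))\,E\rho(B)\,E\chi(B_*).
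\]
Now $E\varphi(B_*)=\sqrt{\eta/(2\pi)}$, which is of larger order than $\eta$. Using both choices of $\chi$ in (\ref{Xi}), we find $\Xi_t\sim\delta^dH_n$, where
\[
H_n=\delta^{-d}(4\pi L)^{-1/2}E\rho(B).
\]
Since $1/\#V\le\rho\le1$, we have $\log H_n=O(\ell)$. The lemma follows from (\ref{SY}). \hfill$\Box$

\vskip7pt
\noindent{\bf Return to the sample.} By (A1), $\sum_iw_i=0$. Thus $mM_n^*=\|T\|$, where
\[
T(t)=\sum_{i=1}^nw_i\{K_t(X_i/h)-EK_t(X_1/h)\}.
\]
The choice $w_i=1$, $\nu=\nu_0$ gives $mM_n$ instead, and we treat both cases together.

Let $\xi_1,\xi_2,\ldots$ be i.i.d. with law $\nu$, independent of the $X_i$. Rank $\xi_1,\ldots,\xi_n$, breaking ties at random, and arrange an independent copy of $(w_i)$ in the same order. By exchangeability, the resulting vector has the original law, and we use it as $(w_i)$. The expected squared quadratic Wasserstein distance between $\nu$ and the empirical law of $\xi_1,\ldots,\xi_n$ is $O(n^{-1/2})$ when the fifth absolute moment is bounded \cite[Theorem 1]{FG}. By (A2), therefore, $n^{-1}\sum_{i\le n}(w_i-\xi_i)^2=O_P(\log^{-4}n)$. Let $N$ be an independent Poisson variable with mean $n$, and realize $\Pi$ as the family $(X_i/h,\xi_i)_{i\le N}$.

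We compare the norms of $T$ and $S$ by convexity, which avoids having to bound $\|T-S\|$.

\begin{lemma}\label{L4}
In this coupling, $\|T\|-\|S\|=O_P(\ell/\theta)$. Under {\rm(H2)}, $\|T\|-\|S\|=o_P(1/\theta)$.
\end{lemma}

\noindent{\bf Proof.} Sums run over $i\le\max(n,N)$. Put $w_i=0$ for $i>n$ and $\bar\xi_i=\xi_i\mathbf 1\{i\le N\}$. Since $N-n=O_P(\sqrt n)$,
\begin{equation}\label{close}
n^{-1}\sum_i(w_i-\bar\xi_i)^2=O_P(\log^{-4}n).
\end{equation}
For real $z$, define $T_z$ like $T$, with coefficients $y_i=\bar\xi_i+z(w_i-\bar\xi_i)$. Then $T_1=T$, and
\[
\|T_0-S\|\le Ch^d\Big|\sum_i\bar\xi_i-n\mu_1\Big|=O_P(\sqrt n\,h^d)=o_P(1/\theta).
\]

Take $A=1$ for the first assertion and $A=\ell^2$ for the second, so that $A\varepsilon\to0$. Let $z=\pm A$ and $|\lambda|\le C\theta$. We use the inequality $|\phi(x)-\phi(x')|\le|x-x'|(|x|+|x'|)e^{|x|+|x'|}$ with Cauchy--Schwarz and the exponential moment bounds. Comparing first $y_i$ with $w_i$ by (\ref{close}), and then the empirical law of $w_1,\ldots,w_n$ with $\nu$, we get
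\[
\frac mn\sum_i\int\phi(\lambda y_iK(s))\,ds=m\Lambda_\nu(\lambda)+O_P\Big(\frac{LA^2}{\log^2n}\Big)=m\Lambda_\nu(\lambda)+o_P(1),
\]
since $L\le\log n$.

Condition on $N$ and all the marks. By (\ref{mgf}), the conditional log-moment generating function of $T_z(t)$ is at most $m\bar f\Lambda_\nu(\lambda)+o_P(1)$, uniformly in $t\in I_n$. Also $|y_i|/A\le2|\xi_i|+|w_i|$. So, with probability arbitrarily close to one, Lemma \ref{L1} applies to the points $(X_i/h,\pm y_i/A)$ with parameter $A|\lambda|=o(\lambda_0)$. The upper bound in the proof of Lemma \ref{L2} now gives
\[
\|T_{\pm A}\|\le u_\nu+O_P(\ell/\theta).
\]
The map $z\mapsto\|T_z\|$ is convex, and $\|T_0\|=u_\nu+O_P(\ell/\theta)$ by Lemma \ref{L2}. Hence
\[
\big|\|T_1\|-\|T_0\|\big|\le\frac{\max(\|T_A\|,\|T_{-A}\|)-\|T_0\|}A=O_P\Big(\frac\ell{A\theta}\Big),
\]
which proves both assertions. \hfill$\Box$

\vskip7pt
\noindent{\bf Proof of Theorem \ref{T2}.} Part (i) follows from Lemmas \ref{L2} and \ref{L4}. For part (ii), put
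\[
b_n=\log\Big(H_n\int_Ie^{-L(1-f(x)/\bar f)}dx\Big).
\]
By (F) the integral lies in $[L^{-C},1]$, so $b_n=O(\ell)$. Fix $z$ and let $u=u_\nu+ms_n(b_n+z)$. In the bootstrap case, carry out the coupling twice, with the same $X_i$ and $N$ but independent weights and marks. Call the second pair of processes $(T',S')$.

Divide $I_n$ into congruent cubes with side in $[e^{\sqrt L},2e^{\sqrt L}]$, and remove a boundary layer of width $R_0$ from each. The remaining cubes $Q$ carry independent pieces of $(S,S')$. Let $a_Q$ be the value of $f(h\,\cdot)$ at the centre of $Q$, and call $Q$ \emph{high} if $a_Q\ge\bar f(1-\ell^2/L)$. By (\ref{crude}) and (\ref{lin}), the probability that $|S|$ exceeds $u$ in a layer, or in a cube that is not high, is at most $L^C(e^{-\sqrt L}+e^{-\ell^2})\to0$.

Next we exclude double exceedances. Let $(S_1,S_2)$ be $(S,-S)$ or, in the bootstrap case, one of $(\pm S,\pm S')$. We claim that
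\begin{equation}\label{double}
\sum_QP\Big(\sup_QS_1>u,\ \sup_QS_2>u\Big)\to0.
\end{equation}
By Lemma \ref{L1} with $\lambda=0$, we have $P(O_t\ge\sqrt\varepsilon\,u)\le Ce^{-cL/\sqrt\varepsilon}$. So it suffices to consider the events $S_1(t)+S_2(t')>2u(1-\sqrt\varepsilon)$ for the $e^{L+o(L)}$ pairs of grid points lying in a common cube. The variance of this sum is at most $(4-c)m\bar fk_2$. For $(S,-S)$ this holds because $\sup\omega<2$, as no translate of $K$ equals $-K$. For the other pairs it holds because independent centred marks make $S$ and $S'$ uncorrelated. Chernoff's bound and (\ref{mgf}), with a parameter of order $\theta$, now bound the probability of each event by $\exp\{-4L/(4-c)+o(L)\}$. This proves (\ref{double}).

Let $p_Q=P(\sup_Q|S|>u)$. Lemma \ref{L3} for $S$ and $-S$, together with (\ref{double}) and (\ref{lin}), gives
\[
\sum_{Q\ \rm high}p_Q=(1+o(1))H_ne^{-b_n-z}\sum_{Q\ \rm high}h^d\,{\rm vol}(Q)\,e^{-L(1-a_Q/\bar f)}+o(1)\to e^{-z}.
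\]
Also $\max_Qp_Q\to0$ by (\ref{crude}). By independence of the cubes and (\ref{double}),
\[
P(\|S\|\le u)\to G(z),\qquad P(\|S\|\le u,\ \|S'\|\le u)\to G(z)^2.
\]
By Lemma \ref{L4} and the continuity of $G$, the same limits hold for $T$ and $T'$. Taking $\nu=\nu_0$ in the first proves the assertion about $M_n$. In the bootstrap case, the two limits say that the first two moments of $P^*(mM_n^*\le u)$ tend to $G(z)$ and $G(z)^2$. This gives convergence in probability for each $z$. Monotonicity and the continuity of $G$ make it uniform. \hfill$\Box$

\vskip7pt
\noindent{\bf Proof of Theorems \ref{T1} and \ref{T3}.} Write $\J_0$ and $u_0$ for the quantities attached to $\nu_0$. Since $\J(\bar f,u_\nu)=L=\J_0(\bar f,u_0)$, relations (\ref{dJ}) and (\ref{unu}) give
\[
\Delta_n=(1+o(1))\{\J_0(\bar f,u_0)-\J(\bar f,u_0)\}.
\]
Put $z=u_0/\sqrt{m\bar fk_2}\sim\sqrt{2L}$ and $\Gamma=\kappa_3z^3/(6\sqrt{m\bar f})\sim\Gamma_n$. By (\ref{Jexp}), the expression in braces equals
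\[
\log\frac{\cosh(\mu_3\Gamma)}{\cosh\Gamma}
+\frac{\{3(1-\mu_3^2)\kappa_3^2+(\mu_4-1)\kappa_4\}z^4}{24m\bar f}+O(L\theta^3).
\]
If $|\mu_3|=1$, the first term vanishes, and (\ref{Delta}) follows in view of (\ref{pearson}). If $|\mu_3|\ne1$, the first term is a continuous function of $\Gamma$ that vanishes only at $0$. It is asymptotic to $(\mu_3^2-1)\Gamma^2/2$ at $0$ and to $(|\mu_3|-1)|\Gamma|$ at infinity. Its size is therefore of order $\min(L^2\theta^2,L\theta)$, which dominates $L\theta^2$, and replacing $\Gamma$ by $\Gamma_n$ changes it by a factor $1+o(1)$. This proves (\ref{Delta}). In both cases, $|\Delta_n|\ge cL\theta^2$.

By passing to subsequences, we may assume that $\theta\le L^{-1/4}$ for all $n$, or that $\theta>L^{-1/4}$ for all $n$. In the first case (H2) holds, and Theorem \ref{T2}(ii) gives
\begin{equation}\label{quant}
c_n^*=x_\nu(\bar f)+s_n\{b_n+G^{-1}(1-\alpha)+o_P(1)\}.
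\end{equation}
The coverage is then $G(G^{-1}(1-\alpha)+\Delta_n)+o(1)$, which is (\ref{cover}). The distance in (\ref{cons}) is $\sup_z|G(z+\Delta_n)-G(z)|+o_P(1)$.

In the second case $|\Delta_n|/\ell\to\infty$. By Theorem \ref{T2}(i) and Markov's inequality, the distance in (\ref{cons}) tends to $1$ in probability, and $c_n^*=x_\nu(\bar f)+O_P(s_n\ell)$. The coverage tends to $1$ or $0$ according to the sign of $\Delta_n$, again as in (\ref{cover}).

So the bootstrap is consistent if and only if $\Delta_n\to0$. By (\ref{Delta}), this means $m/L^3\to\infty$ if $|\mu_3|\ne1$, and $m/L^2\to\infty$ if $|\mu_3|=1$. Finally, $L\le\log n$, and $L\ge\frac12\log n$ whenever $m\le\sqrt n$. Thus $L$ can be replaced by $\log n$ in these conditions. \hfill$\Box$

\vskip7pt
\noindent{\bf Proof of Theorem \ref{T4}.} Suppose that $L\theta^2\ge c$ along a subsequence. Let $a$ range over the three values of $\bar f$, and put $\theta_a=\sqrt{2L/(ma)}$. Let $u_\nu^+(a)$ be the larger of the positive solutions of $J(a,u)=L$ and $J(a,-u)=L$. Inverting (\ref{Jexp}) gives
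\[
u_\nu^+(a)=\sqrt{2mak_2L}\,\{q_\nu(\theta_a)+O(\theta^3)\},\qquad
q_\nu(y)=1+\frac{|\mu_3\kappa_3|}6y+\Big(\frac{\mu_4\kappa_4}{24}-\frac{\mu_3^2\kappa_3^2}{18}\Big)y^2.
\]
At $u=u_\nu^+(a)$ we have $\J(a,u)=L-\log(1+e^{-|J(a,u)-J(a,-u)|})$. By (\ref{dJ}), $u_\nu(a)/u_\nu^+(a)=1+O(1/L)$. If $|\mu_3|$ stays away from zero, the error is $o(1/L)$, by (\ref{Jexp}) and $L\theta\to\infty$.

Since the coverage stays away from $0$ and $1$, Theorem \ref{T2}(i) forces $r_nx_\nu(a)/x_0(a)=1+O(\ell/L)$. In particular $r_n\to1$, and the quadratic polynomial $q=r_nq_\nu-q_{\nu_0}$ satisfies
\[
q(\theta_a)=O(\ell/L+\theta^3)
\]
at three points that are fixed distinct multiples of $\theta$. By interpolation, its coefficient of degree $j$ is $O(\theta^{-j}(\ell/L+\theta^3))$. Hence $r_n-1=O(\ell/L+\theta^3)$ and $|\mu_3|\to1$.

We claim that $q(\theta_a)=o(\theta^2)$. Along a subsequence with $\theta>L^{-1/4}$, this is already proved. Along one with $\theta\le L^{-1/4}$, (\ref{quant}) applies and $(r_n-1)b_n\to0$. Convergence of the coverage to $1-\alpha$ then forces $r_nx_\nu(a)-x_0(a)=o(s_n)$. So $q(\theta_a)=o(1/L)+O(\theta^3)=o(\theta^2)$, as claimed.

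Therefore the quadratic coefficient of $q$ tends to zero. As $r_n\to1$ and $|\mu_3|\to1$, this gives $\mu_4\to1$, contradicting (\ref{pearson}). \hfill$\Box$

\vskip7pt
\noindent{\bf Proof of Theorem \ref{T5}.} The functions $x_0$ and $x_\nu$ are nondecreasing. By (\ref{unu}), they are strictly increasing on $[\bar f/2,2\bar f]$, with $x_0'/x_\nu'=1+O(\varepsilon)$. So $\tau_n=x_0\circ x_\nu^{-1}$ and $\tau_n'=1+O(\varepsilon)$ on the interval $(x_\nu(\bar f/2),x_\nu(2\bar f))$. Since $\varepsilon\ell\to0$, Theorem \ref{T2}(i) gives
\[
\tau_n(M_n^*)-x_0(\bar f)=M_n^*-x_\nu(\bar f)+o_P(s_n),
\]
and likewise for $c_n^*$. The first two assertions follow from Theorem \ref{T2}(ii).

The conditional limit in that theorem is nonrandom, and $M_n$ is a function of the sample. Hence $\{M_n-\tau_n(M_n^*)\}/s_n$ converges in law to the difference of two independent Gumbel variables, whose distribution function is $1/(1+e^{-z})$. By (\ref{unu}), $\tau_n(M_n^*)/(2Ls_n)\to1$ in probability. This proves (\ref{single}). \hfill$\Box$

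\end{document}
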